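# Exact Parametric Level Correlations at the Spectrum Edge of the Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the covariance of the level densities of a large Gaussian random matrix at two values of an external parameter, in the Tracy–Widom window at the spectrum edge. The perturbation is Gaussian and preserves the symmetry, so that the levels follow Dyson's Brownian motion. For orthogonal and symplectic symmetry we obtain explicit triple integrals, the edge counterparts of the Simons–Altshuler formula. They are cases of a formula for every rational Dyson index $\beta=2p/q$: an integral over $q$ particles and $p$ holes, whose amplitude is a $(p+q)$-fold integral of Airy type. For arbitrary $\beta>0$ we prove a formula of the same shape on the Thoma cone, in which the amplitude is an equal-time average. These results give the two-time density correlator of the Airy$_\beta$ line ensemble.

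## I. Introduction

When a gate voltage or a magnetic flux is varied, the levels of a chaotic quantum dot move irregularly. This motion underlies the mesoscopic fluctuations of its transport coefficients, such as those measured for the thermopower [1]. Its basic statistic is the covariance of the level densities at two energies and two values of the parameter.

In the bulk of the spectrum this covariance is known. Simons and Altshuler [2] found a double integral for unitary symmetry ($\beta=2$) and a triple integral for orthogonal symmetry ($\beta=1$). The same function is the two-time correlator of Dyson's Brownian motion and of the Calogero–Sutherland gas [3]. Ha, and Lesage, Pasquier and Serban [4], extended it to all rational $\beta$ using Jack polynomials.

Abbout, Fleury, Muttalib and Pichard [5] found that delay times and thermopower obey new laws near a band edge. They ended by asking for the parametric correlations at the spectrum edge of the Gaussian orthogonal ensemble (GOE). For $\beta=2$ the levels are free fermions, and Macêdo [6] had obtained, in the units defined below,

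$$K_2(z,z';t)=\int_0^\infty\!\!\int_0^\infty d\lambda\,d\mu\;e^{-(\lambda+\mu)t}\,\mathrm{Ai}(z+\mu)\mathrm{Ai}(z-\lambda)\,\mathrm{Ai}(z'+\mu)\mathrm{Ai}(z'-\lambda).\tag{1}$$

Pfaffian methods cover transitions towards unitary symmetry [7], but not perturbations that preserve time reversal. For those, Sodin [8] proved that the edge limit exists and is universal, and wrote its Laplace-transformed moments as infinite sums over diagrams. For general $\beta$ the limit is the Airy$_\beta$ line ensemble [9,10]. Gorin, Xu and Zhang [9] express its moments as infinite series of Brownian functionals, and leave open the extraction of compact correlation functions. Numerical work indicates that the natural determinantal candidate for the top GOE level is incorrect [11]. To our knowledge, no analogue of Eq. (1) has been published for any $\beta\neq2$.

We obtain one for every rational $\beta$. For the GOE it reads as follows. Let $H(X)=H_1\cos X+H_2\sin X$, where $H_1,H_2$ are independent $M\times M$ GOE matrices with off-diagonal variance $1/M$. Write $E=2+M^{-2/3}z$ and $\cos X=\exp(-tM^{-1/3})$ with $t>0$, so that $t\simeq M^{1/3}X^2/2$. As $M\to\infty$, the covariance of the rescaled level densities of $H(0)$ and $H(X)$ converges, against compactly supported test functions, to

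$$K_1(z,z';t)=\int_0^\infty\! d\mu\int_{\lambda_1>\lambda_2>0}\!\! d\lambda_1d\lambda_2\;\frac{\mu\,(\lambda_1-\lambda_2)\;e^{-kt}\,\phi(z)\,\phi(z')}{\sqrt{\lambda_1\lambda_2}\,(\lambda_1+\mu)^2(\lambda_2+\mu)^2}.\tag{2}$$

Here $k=\mu+\frac12(\lambda_1+\lambda_2)$. With $x=z+\mu$, $y=z-\frac12(\lambda_1+\lambda_2)$ and $\delta=\frac12(\lambda_1-\lambda_2)$, the amplitude is

$$\phi(z)=\frac k2\Big[\mathrm{Ai}(x)\,\partial_yU-\mathrm{Ai}'(x)\,U\Big]+\frac\delta2\,\mathrm{Ai}(x)\,\partial_\delta U,\tag{3}$$

$$U(y,\delta)=\frac1{2\pi i}\int_\Gamma\frac{d\sigma}{\sigma}\exp\Big(-\frac{\sigma^3}3+y\sigma+\frac{\delta^2}{4\sigma}\Big).\tag{4}$$

The contour $\Gamma$ runs from $\infty e^{-2\pi i/3}$ to $\infty e^{2\pi i/3}$ and passes to the right of $0$.

The expansion over partitions, and the selection of $q$ particles and $p$ holes, are the ideas of Ref. [4]. There, translation invariance makes the amplitudes plane waves. At the edge they have to be found. We convert them into equal-time moments of the resolvent by a Cayley-type identity [12], take their limit with the asymptotic theory of Jack polynomials [13,14], and evaluate the resulting ratios of characteristic polynomials.

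## II. Level dynamics and energy rescaling near the edge

Put $\theta=\beta/2$ and $\epsilon=M^{-1/3}$, and let $\Delta$ denote the Vandermonde product. The levels $E_1,\dots,E_M$ have density proportional to $|\Delta(E)|^{2\theta}e^{-\theta M\sum E_i^2/2}$, and $\langle\cdot\rangle$ denotes the average. They evolve by the stationary Dyson process, which exists for all $\beta>0$ [15] and has generator

$$\mathcal L=\frac{L_\theta}{\theta M}-\sum_iE_i\partial_i,\qquad L_\theta=\sum_i\partial_i^2+2\theta\sum_{i<j}\frac{\partial_i-\partial_j}{E_i-E_j}.\tag{5}$$

For $\beta=1$, the levels at times $0$ and $-\ln\cos X$ have the joint law of the spectra of $H(0)$ and $H(X)$. We set $a_i(t)=\epsilon^{-2}(E_i(\epsilon t)-2)$ and study

$$C^M_t(f,g)=\mathrm{Cov}\Big(\sum_if(a_i(0)),\sum_ig(a_i(t))\Big).\tag{6}$$

Let $\mathcal G$ be the class of entire functions that are real on $\mathbb R$ and are $O(e^{-c|\zeta|^2})$, for some $c>0$, in every horizontal strip.

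At a single time, and for $\mathrm{Im}\,\zeta=R>0$, define

$$u_M(\zeta)=\sum_i\frac1{\zeta-a_i}-\frac1\epsilon,\qquad u_{M,r}(\zeta)=\sum_i\frac1{(\zeta-a_i)^r}\quad(r\ge2).$$

Since $\sum_i|\zeta-a_i|^{-2}=|\mathrm{Im}\,u_M|/R$, we have

$$\sum_i|\zeta-a_i|^{-r}\le R^{1-r}\,|\mathrm{Im}\,u_M(\zeta)|\qquad(r\ge2).\tag{7}$$

Statements like the next lemma are known [10,16]. We include a short proof by the loop-equation method of Bourgade, Mody and Pain.

**Lemma 1.** *(a) For each $A>0$ there is $C$ such that $\langle e^{A|u_M(\zeta)|}\rangle\le Ce^{C|\zeta|}$ for all $M$ and all $\mathrm{Im}\,\zeta\ge1$.*

*(b) $u_M$ converges in law, locally uniformly in the upper half-plane, to*

$$u(\zeta)=\lim_{R\to\infty}\Big[\sum_i\Big(\frac1{\zeta-a_i}-\frac1{iR-a_i}\Big)-\sqrt{iR}\,\Big],\tag{8}$$

*where $(a_i)$ is the Airy$_\beta$ point process and the limit holds in probability.*

*Proof.* Put $\tilde u=u_M-\epsilon\zeta/2$ and $\tilde\zeta=\zeta+\epsilon^2\zeta^2/4$. Note that $|\mathrm{Im}\,u_M|\le|\tilde u|$. For a smooth observable $O$ with bounded derivatives, integration by parts against the level density gives

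$$\theta\big\langle(\tilde u^2-\tilde\zeta)\,O\big\rangle=(\theta-1)\langle u_{M,2}\,O\rangle-\Big\langle\sum_i\frac{\partial O/\partial a_i}{\zeta-a_i}\Big\rangle.\tag{9}$$

Take $O=\tilde u^{\,j-1}\overline{\tilde u}^{\,j+1}$ with $j\ge1$. By Eq. (7) and Hölder's inequality, the norm $N=\|\tilde u\|_{2j+2}$ satisfies $N^2\le|\tilde\zeta|+CN+Cj$. Hence $N\le C(|\tilde\zeta|+j)^{1/2}$, and summing the exponential series gives (a).

The functions $-u_M$ map the upper half-plane to itself and are tight at $\zeta=i$. They are therefore tight for locally uniform convergence. By Ref. [17], the representing measure of any limit $-u$ is the counting measure of the Airy$_\beta$ process. This determines $u$ up to an affine function.

Now take $O=\overline{\tilde u^2-\tilde\zeta}$ in Eq. (9). This gives $\|O\|_2\le C\|\tilde u\|_2/R$, so that $\|u(iR)^2-iR\|_2\le CR^{-1/2}$ in the limit. As $\mathrm{Im}\,u\le0$, we get $\|u(iR)+\sqrt{iR}\|_2\le C/R$. This fixes the affine function and yields Eq. (8). ∎

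## III. Parametric correlations and moments of the resolvent

Let $\kappa$ be a partition of $n\ge1$, with row lengths $\kappa_i$ and column lengths $\kappa'_j$. Let $p_r$ denote the power sums, and let $J_\kappa=p_1^n+\cdots$ be the Jack polynomial with parameter $1/\theta$ [18]. Writing $\mathsf a,\mathsf l$ for the arm and leg of a box, set

$$c_\kappa=\prod_{(i,j)\in\kappa\setminus(1,1)}\big(j-1-\theta(i-1)\big),\quad h_\kappa=\prod_{\square\in\kappa}(\mathsf a+\theta\mathsf l+\theta)(\mathsf a+\theta\mathsf l+1),\quad W_\kappa=\frac{c_\kappa^2}{h_\kappa}.\tag{10}$$

One has $J_\kappa(1^M)=\prod_{(i,j)\in\kappa}\big(M+(j-1)/\theta-(i-1)\big)$.

We use two facts about the Dunkl operators $T_i=\partial_i+\theta\sum_{j\ne i}(1-s_{ij})/(E_i-E_j)$, where $s_{ij}$ exchanges $E_i$ and $E_j$.

First [19], let $v=1/(\theta M)$. The polynomials $H_\kappa=e^{-vL_\theta/2}J_\kappa$, for $\kappa$ with at most $M$ rows, form with the constants an orthogonal basis of the symmetric square-integrable functions. They satisfy $\mathcal LH_\kappa=-nH_\kappa$ and

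$$\langle H_\kappa^2\rangle=(v/\theta)^nh_\kappa J_\kappa(1^M),\qquad\langle H_\kappa F\rangle=v^n\langle J_\kappa(T)F\rangle.\tag{11}$$

The second relation is the Rodrigues formula integrated by parts. It holds for smooth $F$ with bounded derivatives.

Second, Theorem 3.3 of Brennecken and Rösler [12] states that, for all complex $b$,

$$J_\kappa(T)\prod_ix_i^{-b}=(-1)^n[b]_\kappa\,J_\kappa(1/x)\prod_ix_i^{-b},\qquad[b]_\kappa=\prod_{(i,j)\in\kappa}\big(b+j-1-\theta(i-1)\big).\tag{12}$$

**Proposition 1.** *Let $f',g'\in\mathcal G$, $t\ge0$ and $R>0$, and put $G_i(\zeta)=\epsilon/(\zeta-a_i)$. For every $M$,*

$$C_t^M(f,g)=\sum_\kappa W_\kappa\,\frac{M^n}{J_\kappa(1^M)}\,e^{-\epsilon nt}\,\hat f_\kappa\,\hat g_\kappa,\qquad\hat f_\kappa=-\frac1\pi\,\mathrm{Im}\int_{\mathbb R+iR}f'(\zeta)\,\big\langle J_\kappa(G(\zeta))\big\rangle\,d\zeta.\tag{13}$$

*The sum runs over nonempty partitions with at most $M$ rows.*

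*Proof.* Cauchy's formula for $f'$ gives

$$f(a)=\text{const}+\frac1\pi\,\mathrm{Im}\int_{\mathbb R+iR}f'(\zeta)\log(\zeta-a)\,d\zeta.$$

After division by $\prod x_i^{-b}$, Eq. (12) is an identity of rational functions. The $T_i$ commute with a common shift of all variables, so we may put $x_i=2+\epsilon^2\zeta-E_i$. Differentiating at $b=0$ gives

$$J_\kappa(T)\sum_i\log(\zeta-a_i)=-c_\kappa M^nJ_\kappa(G(\zeta)).$$

For $F=\sum_if(a_i)$ we thus have $\langle J_\kappa(T)F\rangle=c_\kappa M^n\hat f_\kappa$. Expanding both observables in the $H_\kappa$ and using Eq. (11) gives Eq. (13). ∎

For the GOE this formula has a scattering interpretation. Let $\tilde H_N$ be an $N\times N$ corner of the resolvent, that is, the reaction matrix of Ref. [5] with $N$ channels. If $\kappa$ has at most $N$ rows, orthogonal invariance gives $M^n\langle J_\kappa(G)\rangle/J_\kappa(1^M)=\langle J_\kappa(\tilde H_N)\rangle/J_\kappa(1^N)$. The parametric correlator is thus a quadratic form in single-energy scattering moments.

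## IV. The edge limit for arbitrary $\beta$

The partitions that matter in Eq. (13) have of order $1/\epsilon$ boxes. Their limits form the Thoma cone, the set of $\omega=(\lambda,\mu,k)$ with

$$\lambda_1\ge\lambda_2\ge\dots\ge0,\qquad\mu_1\ge\mu_2\ge\dots\ge0,\qquad\gamma:=k-\theta\sum_a\lambda_a-\sum_j\mu_j\ge0.$$

It carries the product topology, in which the sets $\{k\le\text{const}\}$ are compact. Define

$$P_r(\omega)=\theta\sum_a\lambda_a^r-\sum_j(-\mu_j)^r\quad(r\ge2),\qquad\omega_\epsilon(\kappa)=\Big(\frac\epsilon\theta(\kappa_a-a)_+,\ \epsilon(\kappa'_j-j)_+,\ \epsilon n\Big).$$

Expand the Jack polynomial in power sums as

$$J_\kappa=\sum_\nu\frac{n!}{(n-|\nu|)!}\,\frac{r_\kappa(\nu)}{z_\nu}\,p_\nu\,p_1^{\,n-|\nu|}.\tag{14}$$

Here $\nu$ runs over partitions of size at most $n$ with all parts at least $2$, and $z_\nu=\prod_rr^{m_r}m_r!$ if $\nu$ has $m_r$ parts equal to $r$. We show in Appendix A that

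$$|r_\kappa(\nu)|\le b_0^{|\nu|},\qquad b_0=2\max(1,1/\theta).\tag{15}$$

Kerov, Okounkov and Olshanski [13] proved that if $\epsilon\to0$ and $\omega_\epsilon(\kappa)\to\omega$ with $k>0$, then

$$(\epsilon n)^{|\nu|}\,r_\kappa(\nu)\longrightarrow\prod_iP_{\nu_i}(\omega).\tag{16}$$

They also showed that polynomials in the $P_r$ are dense among continuous functions on the simplex $\{k=1\}$.

The $z$-measures [14] give $\kappa$ the weight $n!\,[z]_\kappa[z']_\kappa/\big((zz'/\theta)_n\,h_\kappa\big)$. For each $n$ they have total mass $1$. They are also coherent, meaning that the mean of $r_\kappa(\nu)$ does not depend on $n\ge|\nu|$. Letting $z,z'\to0$ shows that $\theta nW_\kappa$ is a coherent family of probability measures. By Eq. (16), its images under $\omega_{1/n}$ converge to a probability measure $\pi_\theta$ on the simplex, determined by

$$\int\prod_iP_{\nu_i}\,d\pi_\theta=\theta|\nu|\sum_{|\kappa|=|\nu|}W_\kappa\,r_\kappa(\nu).$$

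Let $m$ be the image of $\frac{dk}{\theta k}\otimes\pi_\theta$ under the dilation $(k,\omega)\mapsto k\omega$. Then

$$\sum_\kappa W_\kappa\,\delta_{\omega_\epsilon(\kappa)}\longrightarrow m\quad\text{weakly on }\{k_0\le k\le k_1\},\qquad0<k_0<k_1<\infty.\tag{17}$$

Finally, for $\mathrm{Im}\,\zeta\ge1$, define the equal-time average

$$\Psi(\zeta;\omega)=\Big\langle\exp\Big(\gamma u(\zeta)+\theta\sum_a\int_{\zeta-\lambda_a}^{\zeta}u+\sum_j\int_\zeta^{\zeta+\mu_j}u\Big)\Big\rangle.\tag{18}$$

The exponent integrates $u$ against a positive measure of mass $k$ on a bounded horizontal segment. Jensen's inequality and Lemma 1 therefore give $|\Psi|\le Ce^{C|\zeta|}$.

**Theorem 1.** *Let $\beta>0$, $t\ge0$ and $f',g'\in\mathcal G$. Then*

$$\lim_{M\to\infty}C_t^M(f,g)=\int e^{-kt}\,\hat f(\omega)\,\hat g(\omega)\,dm(\omega),\qquad\hat f(\omega)=-\frac1\pi\,\mathrm{Im}\int_{\mathbb R+iR}f'(\zeta)\,\Psi(\zeta;\omega)\,d\zeta,\tag{19}$$

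*where $R\ge1$ is arbitrary and $\hat f,\hat g\in L^2(m)$.*

*Proof.* Fix $k_0<k_1$ and split the sum (13) according to $k=\epsilon n$. By the Cauchy–Schwarz inequality, it suffices to bound the two outer parts for $f=g$ and $t=0$.

*Large $k$.* Inserting a factor $n$ in the sum gives the Dirichlet form

$$-\langle F\mathcal LF\rangle=\frac1{\theta\epsilon}\Big\langle\sum_if'(a_i)^2\Big\rangle\le\frac C\epsilon,$$

by Eq. (7) at $\zeta=i$ and Lemma 1. The terms with $k>k_1$ therefore contribute at most $C/k_1$.

*A uniform bound.* For $k\le k_1$ we have $M^n/J_\kappa(1^M)=1+O(n^2/M)=1+O(\epsilon)$. Choose $R=\max(1,2b_0k_1)$. In Eq. (14), $p_1(G)=1+\epsilon u_M$ and $p_r(G)=\epsilon^ru_{M,r}$. By Eqs. (7) and (15), the series is dominated term by term by the expansion of

$$\exp\Big(k|u_M|+\sum_{r\ge2}\frac{(b_0k)^r}{r}R^{1-r}|u_M|\Big)\le e^{b_0k|u_M|}.\tag{20}$$

The same comparison gives $|J_\kappa(G)-1|\le e^{b_0k|u_M|}-1$.

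*Small $k$.* The constant $1$ does not contribute to $\hat f_\kappa$, because $\int f'$ is real. Lemma 1(a) then gives $|\hat f_\kappa|\le Ck$. Since $\sum_{|\kappa|=n}W_\kappa=1/(\theta n)$, the terms with $k<k_0$ contribute $O(k_0^2)$.

*Intermediate $k$.* Suppose $\omega_\epsilon(\kappa)\to\omega$, and realize the convergence in Lemma 1(b) almost surely. The $u_{M,r}$ are multiples of derivatives of $u_M$, so they converge to the corresponding functions $u_r$. By Eqs. (16) and (20),

$$J_\kappa(G(\zeta))\longrightarrow\exp\Big(ku(\zeta)+\sum_{r\ge2}\frac{P_r(\omega)}r\,u_r(\zeta)\Big).$$

This exponent is the Taylor expansion about $\zeta$ of the exponent in Eq. (18). The expansion converges because $\lambda_1,\mu_1<R$. Lemma 1(a) gives uniform integrability and a dominating function in $\zeta$. Hence $\hat f_\kappa\to\hat f(\omega)$.

This holds along every convergent sequence in a compact set. By Eq. (17), the middle part of the sum converges to the integral over $k_0\le k\le k_1$. Let $k_0\to0$ and then $k_1\to\infty$. The case $f=g$, $t=0$ shows that $\hat f\in L^2(m)$. ∎

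## V. Particle–hole integrals for rational $\beta$

Let $\theta=p/q$ with $p,q$ coprime. Both ingredients of Theorem 1 can now be calculated.

We show in Appendix B.1 that $m$ is carried by the points with $\gamma=0$ and exactly $q$ nonzero $\lambda$'s and $p$ nonzero $\mu$'s. Thus $k=\theta\sum\lambda_a+\sum\mu_j$. On the region $\lambda_1>\dots>\lambda_q>0$, $\mu_1>\dots>\mu_p>0$,

$$dm=A_\theta\,\frac{|\Delta(\lambda)|^{2\theta}\,|\Delta(\mu)|^{2/\theta}}{\prod_{a,j}(\lambda_a+\mu_j)^2}\prod_{a=1}^q\lambda_a^{\theta-1}d\lambda_a\prod_{j=1}^p\mu_j^{1/\theta-1}d\mu_j,\tag{21}$$

$$A_\theta=\frac{c_{(p^q)}^2}{\theta^{pq}}\prod_{a=1}^q\frac{\Gamma(\theta)}{\Gamma(a\theta)^2}\prod_{j=1}^p\frac{\Gamma(1/\theta)}{\Gamma(j/\theta)^2}.$$

Here $(p^q)$ is the rectangle with $q$ rows and $p$ columns. Equation (21) is the small-momentum form of the bulk weight of Ref. [4].

For the amplitude we need the Bessel function of two vectors $x,y\in\mathbb C^N$,

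$$B_\theta(x,y)=\sum_{\kappa}\frac{\theta^{|\kappa|}J_\kappa(x)J_\kappa(y)}{h_\kappa\,J_\kappa(1^N)},$$

summed over all partitions with at most $N$ rows. It equals $e^{xy}$ for $N=1$, and always satisfies $|B_\theta(x,y)|\le e^{|x||y|}$ [19]. Introduce the broken lines

$$\mathcal C:\ \infty e^{-i\pi/3}\to0\to\infty e^{i\pi/3},\qquad\mathcal C':\ \infty e^{2\pi i/3}\to0\to+\infty.$$

For $x\in\mathbb C^p$ and $y\in\mathbb C^q$, set

$$I(x,y)=\int_{\mathcal C}d^p\eta\int_{\mathcal C'}d^q\sigma\;\Delta(\eta)^{2/\theta}\Delta(\sigma)^{2\theta}\prod_{j,a}(\eta_j+\sigma_a)\;e^{\frac13\sum\eta_j^3-\frac\theta3\sum\sigma_a^3}\,B_{1/\theta}(-\eta,x)\,B_\theta(\theta\sigma,y).\tag{22}$$

The variables are ordered along each contour. Each factor of $\Delta$ is a later point minus an earlier one, raised to its principal power. The function $I$ is entire, and $|I|\le Ce^{C(|x|+|y|)^{3/2}}$.

We prove in Appendix B.2 that $I(0,0)\ne0$ and

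$$\Psi(\zeta;\omega)=\frac{I(\zeta+\mu_1,\dots,\zeta+\mu_p;\ \zeta-\lambda_1,\dots,\zeta-\lambda_q)}{I(0,0)}.\tag{23}$$

So $\Psi$ extends to an entire function of $\zeta$. For real $z$, put

$$\Phi(z)=-\frac1\pi\,\mathrm{Im}\,\Psi(z;\omega),\qquad\phi(z)=-\Phi'(z).$$

**Theorem 2.** *Let $\beta=2p/q$ and $t\ge0$, and let $f,g$ be real, continuous and compactly supported. With $m$ given by Eq. (21) and $\phi$ obtained from Eq. (23),*

$$\lim_{M\to\infty}C_t^M(f,g)=\int dm\;e^{-kt}\Big(\int_{\mathbb R}f\phi\,dz\Big)\Big(\int_{\mathbb R}g\phi\,dz\Big).\tag{24}$$

*Proof.* For $f'\in\mathcal G$, the growth bound on $I$ lets us move the line in Eq. (19) to the real axis, so $\hat f=\int f'\Phi$. If $f\in\mathcal G$, this equals $\int f\phi$. This proves Eq. (24) on $\mathcal G$.

Put $\|f\|_*=\sup_a(1+a^2)|f(a)|$. By Eq. (7),

$$\Big|\sum_if(a_i)\Big|\le\|f\|_*\,|u_M(i)|.\tag{25}$$

Hence $|C_t^M(f,g)|\le C\|f\|_*\|g\|_*$ uniformly in $M$. The Gaussian mollifications $f_s$ of a continuous compactly supported $f$ lie in $\mathcal G$ and tend to $f$ in this norm. The functions $\int f_s\phi$ are therefore Cauchy in $L^2(m)$. They also converge pointwise to $\int f\phi$, by the growth bound. Both sides of Eq. (24) thus pass to the limit. ∎

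At $t=0$, Eq. (24) gives the equal-time covariance of the Airy$_\beta$ point process for every rational $\beta$.

## VI. Universal edge correlators of the three Dyson classes

For $\beta=2$ we have $dm=d\lambda\,d\mu/(\lambda+\mu)^2$ and $\phi=(\lambda+\mu)\mathrm{Ai}(z+\mu)\mathrm{Ai}(z-\lambda)$, which recovers Eq. (1). For $\beta=1$ and $4$, the integral (22) reduces to products of single integrals. The calculation is in Appendix C.

**Theorem 3.** *(a) For $\beta=1$, the measure $m$ is the weight in Eq. (2) and $\phi$ is given by Eq. (3). In the same notation,*

$$\Phi(z)=\Big(\frac k2U+\partial_y^2U\Big)\mathrm{Ai}(x)-\partial_yU\;\mathrm{Ai}'(x).\tag{26}$$

*For $t>0$ the integral (2) converges absolutely and locally uniformly in $z,z'$, and the limit (24) equals $\iint f(z)g(z')K_1(z,z';t)\,dz\,dz'$.*

*(b) For $\beta=4$, Eq. (24) holds with $k=2\lambda+\mu_1+\mu_2$ and*

$$dm=\frac{\lambda\,(\mu_1-\mu_2)\;d\lambda\,d\mu_1d\mu_2}{4\sqrt{\mu_1\mu_2}\,(\lambda+\mu_1)^2(\lambda+\mu_2)^2},\qquad\phi=\frac k2\big[\mathcal A'(y)V-\mathcal A(y)\,\partial_xV\big]+\delta\,\mathcal A(y)\,\partial_\delta V.\tag{27}$$

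*Here $x=z+\frac12(\mu_1+\mu_2)$, $y=z-\lambda$, $\delta=\frac12(\mu_1-\mu_2)$, $\mathcal A(y)=2^{-1/3}\mathrm{Ai}(2^{2/3}y)$, and*

$$V(x,\delta)=\frac1{2\pi i}\int_{\mathcal C+1}\frac{d\eta}\eta\exp\Big(\frac{2\eta^3}3-2x\eta-\frac{\delta^2}{2\eta}\Big).$$

There is a simple check. By Eq. (18), $\Phi/k$ should tend to the mean level density as $k\to0$. Equation (26) gives

$$\mathrm{Ai}'(z)^2-z\,\mathrm{Ai}(z)^2+\tfrac12\mathrm{Ai}(z)\int_{-\infty}^z\mathrm{Ai},$$

which is the known GOE edge density [7].

The same amplitude describes the decorrelation of the wave functions.

**Corollary.** *Let $\psi_i(t)$ be the normalized eigenvectors of the GOE family of Sec. I. For $f,g\in\mathcal G$ and $t>0$,*

$$\lim_{M\to\infty}\Big\langle\sum_{i,j}f(a_i(0))\,g(a_j(t))\,\big(\psi_i(0)\cdot\psi_j(t)\big)^2\Big\rangle=\frac12\int dm\;k\,e^{-kt}\Big(\int f\Phi\Big)\Big(\int g\Phi\Big).$$

*Proof.* Let $f_1,g_1$ be primitives of $f,g$. Gaussian integration by parts shows that the average on the left equals $-\frac12e^{\epsilon t}\partial_tC_t^M(f_1,g_1)$. By Eq. (13), $C_t^M$ is analytic and uniformly bounded in $\mathrm{Re}\,t>0$. The limit (19) may therefore be differentiated. ∎

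These formulas extend beyond Gaussian matrices through known limit theorems. The curves $a_i(t)$ converge to the Airy$_\beta$ line ensemble [9, Theorem 1.6], whose time variable in that reference is $2t$. By Eq. (25) and Lemma 1 the second moments converge too, so Eq. (24) is the covariance of the limiting ensemble. The same ensemble is the edge limit of the Gaussian corners process [9], and of Dyson dynamics with other potentials, including the Laguerre and Jacobi processes [10].

For $\beta=1$, Sodin [8, Theorem 1] obtains this limit for real symmetric matrices with independent, symmetrically distributed, subgaussian entry processes. The off-diagonal covariance must be $1-|\tau_1-\tau_2|+o(|\tau_1|+|\tau_2|)$, uniformly in the entries. Equation (2) is the density correlator of the edge limit of all these models.

## VII. Summary and conclusions

We have determined the parametric density correlator at the GOE spectrum edge, which Ref. [5] asked for. It is a triple integral, as in the bulk, with the plane waves replaced by the amplitude (3). The structure persists for every rational $\beta$, with $q$ particles and $p$ holes. For every $\beta>0$, the two-time correlator reduces to equal-time averages of ratios of characteristic polynomials.

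Two questions remain. For irrational $\beta$ we have not evaluated the average (18). We have also treated only the two-point function, since the identity (12) involves a single energy. A version of that identity with several energies would give access to higher correlators.

## Appendix A: Bound on the power-sum coefficients

We prove Eq. (15). For a homogeneous symmetric function $h$, let $R_\kappa(h)$ be the coefficient of $J_\kappa$ in $h\,p_1^{n-\deg h}$, divided by its coefficient in $p_1^n$. Both the $J_\kappa$ and the $p_\nu$ are orthogonal for the scalar product with $(p_\nu,p_\nu)=z_\nu\theta^{-\ell(\nu)}$, where $\ell(\nu)$ is the number of parts. It follows that

$$r_\kappa(\nu)=\theta^{\ell(\nu)-|\nu|}R_\kappa(p_\nu).$$

Suppose first that $\theta\le1$. By the Pieri rule [18, Chap. VI.6], multiplying the monic Jack polynomial of shape $\xi$ by the elementary function $e_r$ adds a vertical strip. If the strip occupies the set of rows $S$, its coefficient is

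$$\prod_{i<j,\ i\notin S,\ j\in S}\Big(1+\frac{\theta(1-\theta)}{\xi_{ij}(\xi_{ij}-1)}\Big),\qquad\xi_{ij}=\xi_i-\xi_j+\theta(j-i)>1.$$

Add the same boxes one at a time, from top to bottom, by multiplying by $p_1=e_1$. This produces the same factors, together with factors for the pairs inside $S$, each of which is at least $1$. So the matrix of multiplication by $e_r$ lies entrywise between $0$ and that of $p_1^r$. Hence $0\le R_\kappa(e_{r_1}e_{r_2}\cdots)\le1$.

By Newton's identities, $p_r$ is a polynomial in the $e_j$ whose coefficients have absolute sum at most $2^r$. Thus $|R_\kappa(p_\nu)|\le2^{|\nu|}$, which gives Eq. (15).

For $\theta>1$, Jack duality [18] identifies $r_\kappa(\nu)$, up to sign, with $R_{\kappa'}(p_\nu)$ at parameter $1/\theta$. Hence $|r_\kappa(\nu)|\le2^{|\nu|}$.

## Appendix B: Study of the rational case

### 1. The particle–hole weight

We have $c_\kappa\ne0$ exactly when the box $(q+1,p+1)$ is not in $\kappa$. For such $\kappa$, choose a corner box $(r,s)$ of $\kappa\cap(p^q)$. Then $(r+1,s+1)\notin\kappa$. The diagram thus consists of an $r\times s$ rectangle, a part $\xi_i=\kappa_i-s$ with at most $r$ rows to its right, and a part with at most $s$ columns below it.

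Multiplying the hooks row by row gives, with $\xi_{ij}$ as in Appendix A,

$$h_\xi=\prod_{i=1}^r\frac{\Gamma(\xi_i+\theta(r-i+1))\,\Gamma(\xi_i+\theta(r-i)+1)}{\Gamma(\theta)}\prod_{i<j\le r}\frac{\Gamma(\xi_{ij})\,\Gamma(\xi_{ij}+1-\theta)}{\Gamma(\xi_{ij}+\theta)\,\Gamma(\xi_{ij}+1)}.$$

Row $i$ of this part contributes $\Gamma(\kappa_i-\theta(i-1))/\Gamma(s-\theta(i-1))$ to $c_\kappa$. The contribution of the lower part to $W_\kappa$ follows by transposition and $\theta\to1/\theta$. A box $(i,j)$ of the rectangle contributes to $h_\kappa$ a factor comparable, and asymptotic, to $(\kappa_i+\theta\kappa_j')^2$.

Using $\Gamma(N+a)/\Gamma(N)\sim N^a$, and writing $D=\theta r-s$, we obtain

$$W_\kappa\asymp\frac{\prod_{i<i'}(1+\kappa_i-\kappa_{i'})^{2\theta}\prod_{j<j'}(1+\kappa'_j-\kappa'_{j'})^{2/\theta}}{\prod_{i,j}(\kappa_i+\theta\kappa'_j)^2}\prod_i\kappa_i^{\theta-1-2D}\prod_j(\kappa_j')^{1/\theta-1+2D/\theta}.\tag{B1}$$

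Row indices run up to $r$ and column indices up to $s$.

Let $(r,s)=(q,p)$, so that $D=0$. When all lengths and their differences tend to infinity, the ratio of the two sides of Eq. (B1) tends to $\theta^{pq}A_\theta$. Substituting $\kappa_a=\theta\lambda_a/\epsilon$ and $\kappa_j'=\mu_j/\epsilon$ gives Eq. (21) on compact subsets of the open region.

It remains to show that no mass lies elsewhere. Give each of the $r$ rows the charge $\sqrt\theta$, and each of the $s$ columns the charge $-1/\sqrt\theta$. List their lengths as $N_1\ge\dots\ge N_{r+s}$, and put $N_{r+s+1}=1$. Let $Q_a$ be the total charge of the $a$ longest, with $Q_0=0$.

Bound each pair factor in Eq. (B1) by a constant times the corresponding power of the larger length. The total exponent of $N_a$ is then $Q_{a-1}^2-Q_a^2-1$, so

$$W_\kappa\le C\prod_{a=1}^{r+s}\frac1{N_a}\Big(\frac{N_{a+1}}{N_a}\Big)^{Q_a^2}.$$

Since $p$ and $q$ are coprime, $Q_a\ne0$ for $1\le a<p+q$. On $k_0\le k\le k_1$ we have $N_1\asymp1/\epsilon$. There are two cases, in which $c>0$ denotes a constant.

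- If $(r,s)\ne(q,p)$, the bound is at most $C\epsilon^c\prod_aN_a^{-1}$. Its sum is $O(\epsilon^c|\ln\epsilon|^{p+q})$, which tends to $0$.
- If $(r,s)=(q,p)$, it is at most $C\prod_a\epsilon\,(\epsilon N_a)^{c-1}$. This is the Riemann weight of an integrable function, so no mass accumulates on the boundary of the region.

Comparison with Eq. (17) proves Eq. (21).

### 2. Ratios of characteristic polynomials

We combine a Laplace representation of the denominators with the $\theta\leftrightarrow1/\theta$ duality of Desrosiers [20]. Edge limits of products, and differential equations for ratios, were studied by Desrosiers and Liu [20].

We use the following properties of $B_\theta$ [12,19]. It is symmetric in its two arguments, and

$$B_\theta(cx,y)=B_\theta(x,cy),\qquad B_\theta(x,y+c\mathbf 1)=e^{c\sum x_i}B_\theta(x,y).$$

For $s\in\mathbb R_+^N$ one has $|B_\theta(-Z,s)|\le\exp(-\min_a\mathrm{Re}\,Z_a\sum_as_a)$. For the weight $|\Delta(E)|^{2\theta}e^{-\sum E_i^2/2v}$, a symmetric polynomial $P$ and complex $w$,

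$$\big\langle B_\theta(w/v,E)\,P(E)\big\rangle=e^{\sum w_i^2/2v}\,\big(e^{vL_\theta/2}P\big)(w).\tag{B2}$$

Finally, by Theorem 3.5 of Ref. [12], for $b>\theta(q-1)$ and $\mathrm{Re}\,Z_a>0$,

$$\int_{\mathbb R_+^q}B_\theta(-Z,s)\,J_\kappa(s)\,|\Delta(s)|^{2\theta}\prod_as_a^{b-\theta(q-1)-1}ds=\Gamma_q(b)\,[b]_\kappa\,J_\kappa(1/Z)\prod_aZ_a^{-b},\tag{B3}$$

where $\Gamma_q(b)$ is a constant multiple of $\prod_{a=0}^{q-1}\Gamma(b-a\theta)$.

Let $x_j=\zeta+\mu_j$ and $y_a=\zeta-\lambda_a$ with $\mathrm{Im}\,\zeta\ge1$. Put $\hat x=2+\epsilon^2x$, $\hat y=2+\epsilon^2y$ and $\Pi(\hat x,E)=\prod_{j,i}(\hat x_j-E_i)$. Because $p=\theta q$, replacing $u$ by $u_M$ in Eq. (18) gives

$$\Psi_M=e^{-k/\epsilon}\Big\langle\Pi(\hat x,E)\prod_{a,i}(\hat y_a-E_i)^{-\theta}\Big\rangle.$$

By Lemma 1, $\Psi_M\to\Psi$.

*The denominators.* Let $M\ge q$ and take $b=\theta M$ in Eq. (B3), so that $[b]_\kappa=\theta^nJ_\kappa(1^M)$. Replace $J_\kappa(s)$ by $B_\theta(s\oplus0,A)$, where $A\in\mathbb C^M$ and $s$ is padded with zeros. The Cauchy identity $\sum_\kappa\theta^{2n}J_\kappa(x)J_\kappa(y)/h_\kappa=\prod(1-x_iy_j)^{-\theta}$ turns the right side into $\Gamma_q(\theta M)\prod_{a,i}(Z_a-A_i)^{-\theta}$.

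For large real $Z$, termwise integration is justified by the positivity of the monomial coefficients of $J_\kappa$. For imaginary $A$, the identity then extends analytically to $\mathrm{Re}\,Z_a>0$. Setting $Z=-i\theta M\hat y$, $A=-i\theta ME$ and $w=-is$, we get

$$\prod_{a,i}(\hat y_a-E_i)^{-\theta}=c_1\int_{-i\mathbb R_+}d^qw\;\Delta(w)^{2\theta}\prod_aw_a^{\theta(M-q+1)-1}B_\theta(-\theta Mw,\hat y)\,B_\theta(\theta Mw\oplus0,E).$$

The variables are ordered, and $|c_1|=q!\,(\theta M)^{pM}/\Gamma_q(\theta M)$.

*The numerators.* Put

$$\Sigma_1=\sum_i\sum_{j\ne j'}\frac1{(\hat x_j-E_i)(\hat x_{j'}-E_i)},\qquad\Sigma_2=\sum_j\sum_{i\ne i'}\frac1{(\hat x_j-E_i)(\hat x_j-E_{i'})}.$$

Differentiation gives $L^E_\theta\Pi=(\Sigma_1-\theta\Sigma_2)\Pi=-\theta L^{\hat x}_{1/\theta}\Pi$. By Eq. (B2),

$$\big\langle B_\theta(\theta Mw\oplus0,E)\,\Pi(\hat x,E)\big\rangle=e^{\theta M\sum w_a^2/2}\;e^{-L^{\hat x}_{1/\theta}/2M}\,\Pi(\hat x,w\oplus0).$$

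Apply Eq. (B2) again, now in $p$ imaginary variables with parameter $1/\theta$ and $v=1/M$. The last factor becomes

$$c_2\,e^{M\sum\hat x_j^2/2}\int_{i\mathbb R}d^p\tau\;\Delta(\tau)^{2/\theta}B_{1/\theta}(-M\tau,\hat x)\prod_j\tau_j^{M-q}e^{M\tau_j^2/2}\prod_{j,a}(\tau_j-w_a),$$

where $c_2$ is the Gaussian normalization, up to a phase.

*The contours.* Translate the $\tau$ contour to $1+i\mathbb R$, then turn its two halves to the directions $e^{\pm i\pi/3}$. Deform the $w$ contour through the paths $[0,s]\cup(s-i\mathbb R_+)$, $0\le s\le1$, then turn its tail to the direction $e^{-i\pi/3}$.

By Stokes' theorem, the ordered integrals do not change. Indeed, ordered differences stay in a fixed half-plane, so the integrand is holomorphic inside the swept region. It vanishes continuously on the side faces, where two variables of the same group coincide or $w_1=0$. The Gaussian factors control infinity throughout.

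*The limit.* Put $\tau=1+\epsilon\eta$, $w=1-\epsilon\sigma$ and $S(w)=\ln w+\frac12w^2-2w+\frac32$. The shift property of $B_\theta$ and the factor $e^{M\sum\hat x_j^2/2}$ together cancel $e^{-k/\epsilon}$. We obtain $\Psi_M=c_M\,e^{\epsilon\sum x_j^2/2}I_M$, with $c_M$ independent of $x$ and $y$. Here $I_M$ is the integral (22), with $\mathcal C'$ stopped at $1/\epsilon$ and the cubic exponential replaced by

$$\prod_j\tau_j^{-q}e^{MS(\tau_j)}\prod_aw_a^{-\theta(q-1)-1}e^{\theta MS(w_a)}.$$

Since $S(1)=0$ and $S'(w)=(w-1)^2/w$, this expression tends pointwise to the cubic exponential. The same formula for $S'$ gives $\mathrm{Re}\,S(w)\le-c\min(|w-1|^2,|w-1|^3)$ on $(0,1]$ and on the rays $1+e^{\pm i\pi/3}\mathbb R_+$. For large $M$, half of the exponent absorbs the negative power of $w$ near $0$. Dominated convergence gives $I_M\to I$.

*The constant.* Let $D_1=q+\theta q(q-1)$ and $D_2=p+p(p-1)/\theta$, so that $D_1+D_2=2pq$. The constant $c_M$ is, up to a phase, the product of four factors:

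- $|c_1|\asymp e^{pM}M^{D_1/2}$, by Stirling's formula;
- $|c_2|\asymp M^{D_2/2}$;
- $e^{2pM-3pM}$, from $e^{M\sum\hat x_j^2/2}$ and the constant in $S$;
- $\epsilon^{D_1+D_2+pq}=M^{-pq}$, from the rescaling.

Thus $|c_M|\asymp1$. Along a subsequence $c_M\to c$, and $\Psi=cI$. For $\lambda=\mu=0$ we have $\Psi=1$, so $cI(\zeta\mathbf 1,\zeta\mathbf 1)=1$. Continuing to $\zeta=0$ gives $cI(0,0)=1$, which proves Eq. (23).

## Appendix C: Study of the orthogonal and symplectic cases

The weights in Theorem 3 follow from Eq. (21), with $A_{1/2}=1$ and $A_2=1/4$. For the amplitudes we use the fact that $B_{1/2}$ in two variables is an average over $O(2)$:

$$B_{1/2}(u,v)=e^{(u_1+u_2)(v_1+v_2)/2}\,I_0\big(\tfrac12(u_1-u_2)(v_1-v_2)\big),$$

where $I_0$ is the modified Bessel function.

### 1. Orthogonal amplitude

Translate $\mathcal C'$ to $\mathcal C'+i$, whose convex hull avoids $0$. As in Appendix B.2, this does not change Eq. (22). Write $\sigma_{2,1}=\sigma\pm\rho$. Up to a constant, the part of the integrand that depends on these variables is

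$$\big[(\eta+\sigma)^2-\rho^2\big]\,e^{-\sigma^3/3+y\sigma}\;\rho\,I_0(\delta\rho)\,e^{-\sigma\rho^2}\,d\sigma\,d\rho.$$

Expand $I_0$ in powers of $\rho$ and use

$$\rho^{2j+1}e^{-\sigma\rho^2}=-\partial_\rho\,(-\partial_\sigma)^j\frac{e^{-\sigma\rho^2}}{2\sigma}.$$

On the domain of integration, $\sigma$ stays away from $0$ and the full exponential decays at infinity. The only boundary is $\rho=0$. Stokes' theorem therefore replaces $\rho^{2j+1}e^{-\sigma\rho^2}d\rho$ by $j!/(2\sigma^{j+1})$, with $\sigma\in\mathcal C'+i$. The series converge absolutely before and after this step.

Consequently $\rho I_0(\delta\rho)e^{-\sigma\rho^2}d\rho$ becomes $\chi(\sigma)=e^{\delta^2/4\sigma}/(2\sigma)$. An extra factor $\rho^2$ gives $-\chi'$ instead, which equals $(y-\sigma^2)\chi$ after integration by parts. Likewise $\eta^2$ may be replaced by $x$. Since $x-y=k$, we find

$$\Psi=\frac1{2\pi i}\int_{\mathcal C}d\eta\int_{\mathcal C'+i}d\sigma\,\Big(\eta+\sigma+\frac k{2\sigma}\Big)\exp\Big(\frac{\eta^3}3-x\eta-\frac{\sigma^3}3+y\sigma+\frac{\delta^2}{4\sigma}\Big).\tag{C1}$$

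To verify the normalization, note that $\int_{\mathcal C'}e^{-\sigma^3/3+y\sigma}d\sigma=\pi(\mathrm{Bi}-i\,\mathrm{Ai})(y)$. At $k=\delta=0$, the right side of Eq. (C1) is therefore $\pi(\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi})=1$.

For real $z$, taking $-\pi^{-1}\mathrm{Im}$ joins $\mathcal C'+i$ to its mirror image and replaces the $\sigma$ integral by $(2\pi i)^{-1}\int_\Gamma$. This gives Eq. (26). Integration by parts in Eq. (4) gives $\partial_y^3U=y\,\partial_yU-\frac\delta2\partial_\delta U$. Differentiating Eq. (26) and using $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ then yields Eq. (3).

### 2. Convergence of the triple integral

Put $r=(1+\delta/2)^{1/2}$ and $L=r+|y|^{1/2}$. Build $\Gamma$ from three kinds of pieces, and bound the real part of the exponent in Eq. (4) on each.

- On the half-circle $\sigma=re^{i\varphi}$, $|\varphi|\le\pi/2$, it is at most $r\cos\varphi\,(r^2+y+\delta^2/4r^2)$. Since $r^2+\delta^2/4r^2\le1+\delta$ and $y+\delta=z-\lambda_2$, this is at most $r(1+|z|)$.
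- On the segments from $\pm ir$ to $\pm iL$, it is zero.
- On the rays $\sigma=-s\pm i(L+\sqrt3\,s)$, $s\ge0$, it is at most $-8s^3/3$.

We have $|\sigma|\ge1$ on this contour, and $\delta\le k$. Hence $|\phi(z)|\le Ck\,e^{C\sqrt k}$, locally uniformly in $z$. The image of $m$ under $k$ is $2\,dk/k$, so Eq. (2) converges absolutely for $t>0$. Fubini's theorem completes the proof of Theorem 3(a).

### 3. Symplectic amplitude

Translate $\mathcal C$ to $\mathcal C+1$ and write $\eta_{2,1}=\eta\pm\rho$. The dependence on $\rho$ is now

$$\big[(\eta+\sigma)^2-\rho^2\big]\,\rho\,I_0(2\delta\rho)\,e^{2\eta\rho^2}.$$

The argument of Appendix C.1 replaces $\rho I_0(2\delta\rho)e^{2\eta\rho^2}d\rho$ by a constant multiple of $e^{-\delta^2/2\eta}/\eta$. It also replaces $\rho^2$ by $x-\eta^2$ and $\sigma^2$ by $y$. Since $k=2(x-y)$,

$$\Psi=\frac1{2\pi i}\int_{\mathcal C+1}d\eta\int_{\mathcal C'}d\sigma\,\Big(2\eta+2\sigma-\frac k{2\eta}\Big)\exp\Big(\frac{2\eta^3}3-2x\eta-\frac{\delta^2}{2\eta}-\frac{2\sigma^3}3+2y\sigma\Big).$$

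Rescaling both variables by $2^{-1/3}$ reduces the normalization to the same Wronskian. Taking the imaginary part gives

$$\Phi=\tfrac12\big[(\partial_x^2V-kV)\,\mathcal A-\partial_xV\,\mathcal A'\big].$$

Finally, $\mathcal A''=4y\mathcal A$, and integration by parts gives $\partial_x^3V=4x\,\partial_xV-2\delta\,\partial_\delta V$. Substituting these into $\phi=-\Phi'$ yields Eq. (27).
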